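\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\np}{\mathrm{NP}}
\newcommand{\conp}{\mathrm{coNP}}
\newcommand{\sigmatwo}{\Sigma_2^p}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Phragmen}{Phragm\'en}
\newcommand{\step}[1]{\medskip\noindent\textit{#1:}}

\title{A Short Proof That Equilibrium Existence in\\
Project Submission Games Is NP-Hard and coNP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of Faliszewski, Janeczko,
  Kaczmarczyk, Lisowski, and Pierczy\'nski that deciding whether a project
  submission game has a pure Nash equilibrium is $\np$-hard and $\conp$-hard
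  under BasicAV, \Phragmen{}, and the Method of Equal Shares (MES). One
  construction, which adds three projects to a \textsc{Subset Sum} instance,
  gives both lower bounds for all three rules. It uses costs written in
  binary, two proposers, and a single voter (three voters with party-list
  preferences for \Phragmen{}, a case that had been left open). We also
  replace their four reductions for \Phragmen{} and MES with unit costs by
  one, and we show that the unrestricted problem is $\sigmatwo$-complete for
  each of the three rules.
\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{participatory budgeting} (PB), residents vote on how to spend a part
of their city's money, but they can only choose among the projects that
somebody has put on the ballot. A group with several ideas may profit from
holding some of them back. Faliszewski et al.~\cite{psg} model this as a
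\emph{project submission game} (PSG), in which every proposer decides which of
their projects to enter and earns the total cost of those that win.

Suppose that a city has $30\,000$ euros to spend and that two groups, $P_1$
and $P_2$, have prepared the projects in Table~\ref{tab:example}. The city
uses BasicAV: it goes down the list of submitted projects, starting from the
most popular one, and funds whatever it can still pay for.

\begin{table}[h]
  \centering
  \caption{A game with budget $30\,000$ and no equilibrium.}
  \label{tab:example}
  \smallskip
  \begin{tabular}{cccc}
    \toprule
    Project & Owner & Cost & Support\\
    \midrule
    $a$ & $P_1$ & $10\,000$ & $4\,000$\\
    $b$ & $P_2$ & $10\,000$ & $3\,000$\\
    $c$ & $P_1$ & $30\,000$ & $2\,000$\\
    $d$ & $P_2$ & $20\,000$ & $1\,000$\\
    \bottomrule
  \end{tabular}
\end{table}

No choice of submissions is stable here. If $c$ is funded, then $P_2$ gets
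nothing and would rather submit $b$. So in a stable state $c$ is not funded,
and $P_1$ submits $a$ to get anything at all. The best reply of $P_2$ is to
submit only $d$. But then $P_1$ can withdraw $a$ and get $c$ funded after all.

Our goal is to show that this argument is nearly all that one needs for the
main theorem of Faliszewski et al.~\cite[Theorem~4.2]{psg}. The theorem says
that deciding whether a PSG has a pure Nash equilibrium is $\np$-hard and
$\conp$-hard under BasicAV, \Phragmen{}, and the Method of Equal Shares (MES),
and that a single voter suffices for BasicAV and MES. Its original proof uses
gadgets without equilibria, which additional proposers switch on and off.
BasicAV and MES require a six-project gadget and two reductions from
\textsc{Subset Sum}. \Phragmen{} is handled through the unit-cost case, which
requires a second gadget, with eight projects and $48$ voters, and two
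reductions from \textsc{3-SAT}.

We instead replace project $b$ in the example by a list of numbers. The reply
of $P_2$ then picks out the largest subset sum not exceeding a target, and the
game lacks an equilibrium exactly if this sum lies in an interval that we are
free to choose. One interval gives $\np$-hardness and another gives
$\conp$-hardness. Since the cheap projects come before the two expensive ones,
the same game works for \Phragmen{}.

We work in the model of~\cite{psg}, with the same variants of the rules
(see Section~\ref{sec:preli}), and obtain the following results.
\begin{description}
\item[Arbitrary Costs.] We prove the theorem in full
  (Theorem~\ref{thm:main}), relying only on the $\np$-hardness of
  \textsc{Subset Sum}. Our games have costs written in binary and only two
  proposers. For \Phragmen{} they have three voters with party-list
  preferences, which answers a question from~\cite{psg}.
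\item[Unit Costs.] The original argument also yields both lower bounds for
  \Phragmen{} and MES with unit costs~\cite[Theorem~4.3(2)]{psg}. We recover
  these four bounds with one reduction, which in fact shows
  $\sigmatwo$-completeness (Theorem~\ref{thm:multiwinner}).
\item[Exact Complexity.] A variant of our first game shows
  $\sigmatwo$-completeness for BasicAV and MES with a single voter and binary
  costs (Theorem~\ref{thm:exact}). Hence, the unrestricted problem is
  $\sigmatwo$-complete for all three rules.
\end{description}
The proof of Theorem~\ref{thm:main} does not use the other two theorems.
Section~\ref{sec:related} describes earlier work and the ideas that we take
from it.

\section{Preliminaries}\label{sec:preli}

An \emph{election} $(C,V,B)$ has a set $C$ of projects, a collection $V$ of
voters, and a budget $B$. Every project $c$ has a positive integer cost,
$\cost(c)$, and a set $S(c)\subseteq V$ of \emph{supporters}, who approve it.
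The costs and the budget are written in binary. We speak of the
\emph{multiwinner} setting if all the costs equal $1$, and of
\emph{party-list} preferences if every two supporter sets are equal or
disjoint. The latter always holds if there is only one voter.

\paragraph{Participatory Budgeting Rules.}
Our rules fund projects one at a time and resolve ties in favor of the project
that comes first in an order $\succ$, given with the input. A project
\emph{fits} if its cost is at most the part of $B$ that has not been spent.
\begin{description}
\item[BasicAV.] The rule examines the projects in order of decreasing number
  of supporters and funds each one that fits.

\item[\Phragmen{}~\cite{brill,los}.] Starting from zero, every voter earns one
  unit of money per unit of time. A project $c$ is examined once, when its
  supporters jointly hold $\cost(c)$. If $c$ fits, then it is funded and its
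  supporters' balances drop to zero. If not, then $c$ is discarded and the
  process goes on.

\item[Method of Equal Shares (MES)~\cite{pps,ps}.] Every voter $v$ starts with
  balance $b(v)=B/|V|$. A project $c$ that is not yet funded is
  \emph{$\rho$-affordable} if
  \[
    \textstyle\sum_{v\in S(c)}\min\bigl(b(v),\rho\cdot\cost(c)\bigr)=\cost(c).
  \]
  In each round the rule funds a project that is $\rho$-affordable for the
  least $\rho$, and charges each supporter the corresponding term of the sum.
  It stops when nothing is affordable, and no completion method is applied.
\end{description}

\section{Project Submission Games}\label{sec:psg}

A \emph{project submission game}~\cite{psg} for a rule $f$ is an election
whose projects are partitioned among \emph{proposers} $P_1,\dots,P_\ell$. We
identify each proposer with the set of projects that they own. A
\emph{strategy} of $P_i$ is a nonempty subset of $P_i$, whose members are said
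to be \emph{submitted}. Once everyone has chosen a strategy, $f$ is run on the
submitted projects, and the \emph{utility} of $P_i$ is the total cost of the
funded members of $P_i$. A strategy is a \emph{best response} if it maximizes
this utility given the strategies of the others. A profile of strategies is a
\emph{pure Nash equilibrium} (NE) if each of them is a best response.

\begin{definition}
  For a rule $f$, \textsc{NE Existence} is the problem of deciding whether a
  given PSG for $f$ has an NE.
\end{definition}

Our three rules run in polynomial time, and the problem asks whether there is
a profile from which every unilateral deviation is unprofitable. So it belongs
to $\sigmatwo$, a class that contains both $\np$ and $\conp$.

\section{Theoretical Analysis}\label{sec:analysis}

In the \textsc{Subset Sum} problem we are given positive integers
$w_1,\dots,w_k$ and $T$, and we ask if some subset of the $w_i$ sums to $T$.
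The problem is $\np$-complete~\cite{karp}. Let $M=w_1+\dots+w_k$. We assume
that $M>T$, as appending $T+1$ to the list does not change the answer. By
$\opt$ we mean the largest subset sum that is at most $T$ (possibly the empty
sum, $0$). The instance is positive if and only if $\opt=T$.

\begin{proposition}\label{prop:interval}
  Fix one of BasicAV, \Phragmen{}, and MES. Given a \textsc{Subset Sum}
  instance and integers $0\le\alpha\le\beta\le T$, we can build in polynomial
  time a PSG that has no NE if and only if $\alpha\le\opt\le\beta$. It has two
  proposers, party-list preferences, and a single voter (three voters for
  \Phragmen{}).
\end{proposition}

\begin{proof}
  \textit{Construction:} The budget is $B=5M$, the proposers are
  $P_1=\{a,c\}$ and $P_2=\{b_1,\dots,b_k,d\}$, and the costs are:
  \begin{align*}
    \cost(a)&=\beta-\alpha+1, & \cost(c)&=B-\beta,\\
    \cost(b_i)&=w_i,          & \cost(d)&=B-T-\cost(a).
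  \end{align*}
  As $T<M$, we have $\cost(a)\le M$, $4M<\cost(c)\le 5M$, and $\cost(d)>3M$.
  We call $a,b_1,\dots,b_k$ \emph{cheap}; together they cost at most $2M$. The
  tie-breaking order is $a\succ b_1\succ\dots\succ b_k\succ c\succ d$. For
  BasicAV and MES, a single voter approves everything. For \Phragmen{}, one
  voter approves everything except $c$, and two voters approve only $c$.

  \step{The Outcome} Among the submitted projects, each rule first funds all
  the cheap ones, then $c$ if it fits, and then $d$ if it fits. Indeed, with
  one voter BasicAV follows the order $\succ$. So does MES, because the
  affordable projects are those that fit, and the least $\rho$ is $1$ for each
  of them. Under \Phragmen{}, the first voter has bought the cheap projects by
  time $2M$, project $c$ is examined at time $\cost(c)/2\in(2M,3M)$, and $d$
  is examined after time $3M$.

  Let $x$ be the total cost of the projects $b_i$ that $P_2$ submits. Projects
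  $c$ and $d$ do not fit together, so:
  \begin{enumerate}
  \item[(1)] If $P_1$ submits $\{c\}$, then $c$ is funded exactly if
    $x\le\beta$. If $P_1$ submits $\{a,c\}$, then $c$ is funded exactly if
    $x<\alpha$. In particular, $c$ is never funded when $x>\beta$.
  \item[(2)] If $a$ and $d$ are submitted, then $d$ is funded exactly if
    $x\le T$ and $c$ is not funded.
  \item[(3)] If $a$ is submitted and $\opt\ge\alpha$, then every best response
    of $P_2$ has $x=\opt$. Indeed, by (1) and (2), $\opt$ is the largest $x$
    with which $P_2$ can get $d$ funded, and without $d$ the utility of $P_2$
    is at most $M<\cost(d)$.
  \end{enumerate}

  \step{Correctness} Suppose that $\alpha\le\opt\le\beta$ and that there is an
  NE. If $c$ were funded in it, then $P_2$ would have utility $x\le\beta<M$
  and would gain by submitting all the $b_i$. So $c$ is not funded, and $P_1$
  must submit $a$, as otherwise they get nothing. By~(3), we have
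  $x=\opt\le\beta$. By~(1), $P_1$ can then switch to $\{c\}$ and get
  $\cost(c)>\cost(a)$, a contradiction.

  Suppose now that $\opt\notin[\alpha,\beta]$. Let $P_1$ submit $\{a,c\}$ and
  let $P_2$ play a best response. If $\opt>\beta$, then $x=\opt$ by~(3). If
  $\opt<\alpha$, then every strategy of $P_2$ with $x\le T$ has $x<\alpha$ and
  lets $c$ be funded. Thus $P_2$ cannot get $d$, and the best response has
  $x=M$. In both cases $x>\beta$, so no strategy of $P_1$ gets $c$ funded. As
  $P_1$ already gets $a$, this is an NE.
\end{proof}

The main theorem follows by choosing the interval in two ways.

\begin{theorem}\label{thm:main}
  Under each of BasicAV, \Phragmen{}, and MES, \textsc{NE Existence} (with
  costs in binary) is $\np$-hard and $\conp$-hard. This holds even for two
  proposers and party-list preferences, with a single voter for BasicAV and
  MES and with three voters for \Phragmen{}.
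\end{theorem}

\begin{proof}
  We apply Proposition~\ref{prop:interval}. For $\alpha=0$ and $\beta=T-1$,
  the game has an NE if and only if $\opt=T$, which gives $\np$-hardness. For
  $\alpha=\beta=T$, it has an NE if and only if $\opt\ne T$, which gives
  $\conp$-hardness.
\end{proof}

Let us make two remarks. First, the number of proposers cannot be lowered,
because a game with one proposer always has an NE. Second, our proof uses
large costs, whereas Faliszewski et al.\ show hardness for \Phragmen{} and MES
in the multiwinner setting too. That result also has a short proof, and the
proof gives the exact complexity.

\begin{theorem}\label{thm:multiwinner}
  In the multiwinner setting, \textsc{NE Existence} is $\sigmatwo$-complete
  under \Phragmen{} and under MES. In particular, it is $\np$-hard and
  $\conp$-hard.
\end{theorem}

\begin{proof}
  We first show that both rules can simulate a game on a graph, using an
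  encoding of Fitzsimmons et al.~\cite{fhh}, and then we give a reduction to
  that game.

  \step{The Graph Game} Take a simple graph whose $N$ vertices are ordered by
  $\succ$ and partitioned among proposers. Each proposer submits a nonempty
  set of their vertices. The submitted vertices are scanned in order, and each
  is \emph{selected} unless one of its neighbors already is. A proposer's
  utility is the number of their selected vertices.

  We turn the vertices into unit-cost projects and set $B=N$. For every edge
  there is a voter who approves its two endpoints, and every vertex gets
  enough private supporters to have exactly $N$ supporters in total. This
  makes at most $N^2$ voters. Suppose that each voter holds $1/N$ and receives
  nothing more. Then a project can be paid for exactly if none of its
  supporters has paid before, that is, if none of its neighbors has been
  funded. All such projects are tied, so they are bought as in the scan. For
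  MES, we create this situation by adding voters who approve nothing, until
  there are $N^2$ voters. For \Phragmen{}, it arises at time $1/N$, before
  which nothing can be bought, and we only need to prevent later purchases. To
  this end, we add $N$ unit-cost dummy projects, last in $\succ$, each with
  $N$ private supporters and its own proposer, who has no choice but to submit
  it. The dummies use up the rest of the budget at time $1/N$. So, for both
  rules, the original proposers have the same utilities as in the graph game,
  and the PSG has an NE if and only if the graph game does.

  \step{Construction} Given a CNF formula $\varphi$ over disjoint sets of
  variables $X$ and $Y$, it is $\sigmatwo$-complete to decide if some
  assignment to $X$ has no extension that satisfies
  $\varphi$~\cite{stockmeyer,wrathall}. We add fresh variables $x_0$ to $X$
  and $y_0$ to $Y$, and clauses $x_0\vee y_0$ and $\neg x_0\vee\neg y_0$ to
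  $\varphi$. The answer does not change, as we can always set $y_0=\neg x_0$.

  The vertices of our graph are, in this order, the literals, the clauses, and
  one more vertex $p$. Each literal is adjacent to its negation and to the
  clauses that contain it. The clauses and $p$ form a clique. Proposer $P_1$
  owns the literals over $X$ and the clauses, and $P_2$ owns the literals over
  $Y$ and $p$.

  \step{Correctness} At most one literal per variable is selected, and each
  proposer alone determines which of their literals these are. Call a clause
  \emph{open} if none of its literals is selected. If $P_1$ submits an open
  clause, then exactly one clause is selected and $p$ is not. Otherwise, no
  clause is selected, and $p$ is selected if submitted. So $P_1$ gets at most
  $|X|+1$, and $P_2$ gets at most $|Y|$ unless $p$ is selected.

  Suppose that an assignment $\sigma$ to $X$ has no satisfying extension. Let
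  $P_1$ submit the literals true under $\sigma$ and all the clauses, and let
  $P_2$ submit the positive literals over $Y$. Whatever $P_2$ does, some
  clause is open. Hence, their utilities, $|X|+1$ and $|Y|$, cannot be
  improved, and this is an NE.

  Conversely, take an NE. Against any strategy of $P_2$, proposer $P_1$ can
  get $|X|+1$. If $y_0$ is not selected, they submit the negative literals
  over $X$ and the clause $x_0\vee y_0$. Otherwise, they submit the positive
  ones and $\neg x_0\vee\neg y_0$. So in the NE the selected literals of $P_1$
  form an assignment $\sigma$ to all of $X$, some clause is selected, and
  $P_2$ gets at most $|Y|$. If $\sigma$ had a satisfying extension, then $P_2$
  would get $|Y|+1$ by submitting its true literals over $Y$ together with
  $p$. Hence, $\sigma$ has none.
\end{proof}

BasicAV does not appear in Theorem~\ref{thm:multiwinner} because its
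multiwinner games always have an NE~\cite[Theorem~4.3(1)]{psg}. With arbitrary
costs, however, it is as hard as the other two rules. We prove this in
Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:exact}
  Under BasicAV and under MES, \textsc{NE Existence} (with costs in binary) is
  $\sigmatwo$-complete, even for two proposers and a single voter.
\end{theorem}

\section{Related Work}\label{sec:related}

The closest work is that of Faliszewski et al.~\cite{psg}, to whom the model
and the $\np$- and $\conp$-hardness results are due. We are not aware of
another proof of these results. They also conjectured that the problem lies on
the second level of the polynomial hierarchy. From their paper we take the
idea of encoding \textsc{Subset Sum} in a single-voter election. We also take
several ingredients of Theorem~\ref{thm:multiwinner}: equally supported
projects, literals that block clauses, clauses that block one extra project,
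and dummy projects that stop \Phragmen{}. What differs is that our games have
no separate gadget without an equilibrium. The two proposers who encode the
instance are also the ones who fail to reach a stable state.

Our project $c$ resembles the guard projects from the study of candidate
control in PB~\cite[Theorem~1]{control}, which absorb the budget whenever too
much of it is left. That questions about the exact value of an optimum tend to
be both $\np$-hard and $\conp$-hard is a classic observation; see
Papadimitriou and Yannakakis~\cite{py}. Fitzsimmons et al.~\cite{fhh} use one
voter per edge to make MES compute the greedy independent set of a regular
graph, in order to show that the rule is hard to parallelize.

Adding matching pennies to a formula, as we do with $x_0$ and $y_0$, is a
standard device for succinctly described games. For $\sigmatwo$-completeness
of equilibrium existence in such games, see the work on Boolean
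games~\cite{bonzon}, circuit games~\cite{sv}, and primary
elections~\cite{primaries}. Carvalho et al.~\cite{clp} study equilibria of
integer programming games through the same problem that we use in
Appendix~\ref{app:proofs}. Finally, other games between PB proposers concern
choosing the costs of projects~\cite{costs} and merging
projects~\cite{merging}.

\section{Conclusion}\label{sec:summary}

We derived $\np$- and $\conp$-hardness of \textsc{NE Existence} for BasicAV,
\Phragmen{}, and MES from a single two-proposer construction, and we showed
that the unrestricted problem is $\sigmatwo$-complete for each of these rules.
For \Phragmen{} with party-list preferences, our lower bounds rely on large
costs and do not match the $\sigmatwo$ upper bound. It would be interesting to
find the exact complexity of this case, and to learn whether it stays hard
when the costs are polynomially bounded.

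\appendix

\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
  We reduce from \textsc{Subset Sum Interval}. Here we are given positive
  integers $w_1,\dots,w_k$, $R$, and $r\le k$, and we ask if some integer $z$
  with $R\le z<R+2^r$ is not a subset sum of the $w_i$. This problem is
  $\sigmatwo$-complete~\cite{ew} (we use the formulation from~\cite{clp}).

  \step{Construction} Let $M=w_1+\dots+w_k$, $T=R+2^r-1$, $D=T+M+1$, and
  $B=T+D$. Proposer $P_1$ owns projects $a_0,\dots,a_{r-1}$ with
  $\cost(a_j)=2^j$, a project $c$ of cost $D+1$, and one \emph{filler} of cost
  $2^j$ for each $j=0,\dots,\lfloor\log_2B\rfloor$. Proposer $P_2$ owns
  projects $b_1,\dots,b_k$ with $\cost(b_i)=w_i$ and a project $d$ of cost
  $D$. The order $\succ$ lists the $a_j$, the $b_i$, $c$, $d$, and then the
  fillers by decreasing cost. A single voter approves everything. As in the
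  proof of Proposition~\ref{prop:interval}, both rules follow $\succ$ and fund
  every submitted project that fits.

  \step{Correctness} Let $y$ and $x$ be the total costs of the submitted $a_j$
  and $b_i$, respectively. All these projects are funded, and $P_1$ can give
  $y$ any value in $\{0,\dots,2^r-1\}$. If $x+y=T$, then $c$ does not fit, and
  $d$ is funded if submitted. If $x+y\ne T$ and $c$ is submitted, then $d$ is
  not funded: for $x+y>T$ it does not fit, and for $x+y<T$ project $c$ is
  funded and leaves less than $T<D$. If all the fillers are submitted, then
  they spend exactly what remains, following its binary expansion, so the two
  utilities add up to $B$.

  Suppose that some $z$ in the interval is not a subset sum. Let $P_1$ choose
  $y=T-z$ and submit $c$ and all the fillers, and let $P_2$ submit all the
  $b_i$. No strategy of $P_2$ has $x=z$, so $P_2$ cannot get $d$, and their
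  utility $M$ is the best possible. Proposer $P_1$ gets $B-M$, which is also
  the best possible, as the $b_i$ are funded whatever $P_1$ does. So this is
  an NE.

  Suppose now that every integer in the interval is a subset sum and that
  there is an NE. Since $T-y$ lies in the interval, $P_2$ can get $d$ by
  choosing $x=T-y$. So in the NE $P_2$ gets at least $D$, and $P_1$ gets at
  most $B-D$. Yet $P_1$ can switch to a value $y\in\{0,1\}$ with $x+y\ne T$,
  and submit $c$ and all the fillers. This yields $B-x\ge B-M>B-D$, a
  contradiction.
\end{proof}

\end{document}
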